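# Hankel singular value bounds for strictly proper AAA algorithms on the unit circle

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive Antoulas–Anderson (AAA) algorithm builds reduced models from transfer function values, but it lacks the a priori guarantees of SVD-based methods. We prove such guarantees for AAA in strictly proper barycentric form on the unit circle, that is, in discrete time or after a Cayley transform. Suppose that the least-squares fit and the greedy search use the whole circle. Then, for every stable finite-dimensional system with any number of inputs and outputs, all iterates of the unregularized tangential algorithm are stable, and their $H^\infty$ errors satisfy
$$\sigma_1\cdots\sigma_d\le e_0\cdots e_{d-1}\le \kappa^{d/2}\sigma_1\cdots\sigma_d .$$
Here $\sigma_j$ are the Hankel singular values and $\kappa$ is an explicit function of the poles. The upper bound is sharp when $d$ is a power of two. Hence one of the first $2k$ iterates has error at most $\kappa\sigma_{k+1}$. Exchanging support points gives error $O(k\sqrt\kappa\,\sigma_{k+1})$ at any prescribed order $k$. Similar product bounds hold for infinite-dimensional systems with sufficiently decaying impulse response and for regularized block-AAA. They also hold for the sample errors of regularized block-AAA on noisy equispaced data, given enough oversampling and regularization.

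## 1. Introduction

Linear, time-invariant (LTI) systems that describe physical devices often have too many states to simulate, so they are replaced by reduced-order models. SVD-based reduction algorithms, such as Hankel norm approximation (HNA) [2, 9], preserve stability and have error bounds, but they are expensive. The AAA algorithm [15] is cheap and needs only values of the transfer function. It is often very accurate, but its models can be unstable and its convergence can be erratic [1].

Yu and Townsend [18] combine the two approaches. They run a regularized block-AAA algorithm to some degree $d$, stabilize the result, and compress it by HNA. The final Hankel error exceeds the optimum by at most twice the AAA error. They note that no bound on the AAA error at a given degree is known, so nothing predicts how large $d$ must be. In this paper, we supply such a bound. We also show that the intermediate stabilization is unnecessary when AAA is run on the whole unit circle.

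More formally, let
$$G(z)=C_0(zI-A_0)^{-1}B_0\in\mathbb C^{p\times m}$$
be a minimal discrete-time system, where the eigenvalues $a_1,\dots,a_n$ of $A_0$ lie in the open unit disk. Let $\sigma_1\ge\sigma_2\ge\cdots$ be its Hankel singular values, and put
$$\kappa_0=\max_{|\zeta|=1}\sum_{i=1}^n\frac{1-|a_i|^2}{|\zeta-a_i|^2}. \tag{1.1}$$
Let $e_j$ be the $H^\infty$ error after $j$ steps of the unregularized tangential algorithm of section 3. This iterate has $j$ states, and no stable model with $j$ states has error below $\sigma_{j+1}$. Our main result is
$$1\le\Big(\prod_{j=0}^{d-1}\frac{e_j}{\sigma_{j+1}}\Big)^{1/d}\le\sqrt{\kappa_0},\qquad 1\le d\le n. \tag{1.2}$$
The algorithm is deterministic, and no symmetry, positivity, or singular value gap is assumed. We also prove the following.

- **Stability and convergence.** On the whole circle, the tangential and regularized block iterates are stable and converge uniformly, for any fixed regularization parameter (Theorem 4.1).
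- **Independence of the order.** Up to a constant, $\kappa_0$ can be replaced by a settling time of the impulse response, which need not grow with $n$ (Theorem 4.2).
- **Sharpness.** The right side of (1.2) cannot be multiplied by any absolute constant below one (Theorem 4.4).
- **Prescribed order.** After $O(k\log(2\kappa_0))$ exchanges of support points, the order-$k$ error is at most $4(k+1)\sqrt{\kappa_0}\,\sigma_{k+1}$ (Theorem 5.1).
- **Finite data.** The regularized block algorithm of [18], applied at sufficiently many roots of unity with regularization that dominates the noise, obeys a product bound at the samples (Theorem 5.2).

The closest earlier work is by Jonas and Bamieh [13], who study a continuous-time tangential AAA algorithm with weights from an integral least-squares problem. They obtain stability, monotonicity of a weighted error, and termination at the full order, and they leave $L^\infty$ error bounds for future work. Stability of least-squares models goes back to Mullis and Roberts [14]; see also Gugercin [12]. Denisov and Yattselev [6] analyze scalar AAA approximants on an interval for two special classes of functions. Greedy reduced basis methods, which work with the internal state, are applied to LTI systems in [4].

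We borrow the determinant argument for greedy algorithms from [7, 17], its regularized form from [16], and the exchange step from [11]. The new ingredient is Theorem 4.1(b). It bounds the true, nonlinear AAA error at a point by the distance of the corresponding Loewner vector from those already selected. The constant is one, however close the poles of the iterate come to the circle.

Our proofs need the barycentric denominator to be normalized at a point inside the region of analyticity. We make no claim about the unit-norm weights of [15], or about normalizing at infinity on the imaginary axis as in [18]. All results assume exact arithmetic.

Section 2 fixes notation and section 3 describes the algorithms. We analyze them in section 4 and adapt them to prescribed orders and finite data in section 5. Section 6 treats the parameters of the two-stage algorithm. The main proofs are in the appendices.

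## 2. Preliminaries

This section introduces the objects used in the analysis.

### 2.1. Transfer functions and the Hankel operator

Let $\mathbb T$ be the unit circle. Vectors are rows, with Euclidean norm $|\cdot|$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. For matrix functions on $\mathbb T$, set
$$\langle F_1,F_2\rangle=\int_{\mathbb T}F_1F_2^*\,\frac{|dz|}{2\pi},\qquad \|F\|_2^2=\operatorname{tr}\langle F,F\rangle,\qquad \|F\|_\infty=\sup_{\mathbb T}\|F\|.$$
Throughout, we assume that
$$G(z)=\sum_{i\ge1}g_iz^{-i},\qquad g_i\in\mathbb C^{p\times m},\qquad \sum_{i\ge1}\sqrt i\,\|g_i\|<\infty. \tag{2.1}$$
This holds for every strictly proper, stable, finite-dimensional system. A stable continuous-time system $G_c$ is converted by
$$G(z)=G_c\Big(\frac{z-1}{z+1}\Big)-G_c(1),$$
which preserves order, stability, approximation errors, and Hankel singular values [9].

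Let $\mathcal H\subset L^2(\mathbb T;\mathbb C^{1\times m})$ consist of the functions $\sum_{i\ge1}h_iz^{-i}$. Constants are orthogonal to $\mathcal H$. The Hankel operator $\Gamma:\ell^2(\mathbb C^{1\times p})\to\mathcal H$ is
$$\Gamma f=\sum_{i,l\ge1}f_l\,g_{i+l-1}z^{-i}.$$
It is compact, its singular values are the $\sigma_j$, and $\|G\|_H:=\|\Gamma\|\le\|G\|_\infty$. A stable system $R$ with $j$ states has a Hankel operator of rank at most $j$, so
$$\|G-R\|_\infty\ge\|G-R\|_H\ge\sigma_{j+1}. \tag{2.2}$$
For finite-dimensional $G$, HNA produces a stable $R$ of order at most $j$ with $\|G-R\|_H=\sigma_{j+1}$ [9].

### 2.2. Loewner vectors and memory

For $\zeta\in\mathbb T$, define
$$L_\zeta(z)=\frac{G(z)-G(\zeta)}{z-\zeta}=-\sum_{i,l\ge1}g_{i+l-1}z^{-i}\zeta^{-l}. \tag{2.3}$$
For a unit vector $u$, the terms containing $g_q$ contribute at most $\sqrt q\,\|g_q\|$ to $\|uL_\zeta\|_2$. Hence the *Loewner vector* $uL_\zeta$ lies in $\mathcal H$ and depends continuously on $(\zeta,u)$.

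Formally, $uL_\zeta$ is the image under $\Gamma$ of a sinusoid of infinite duration. The next definition measures the input energy needed to imitate that sinusoid.

**Definition 2.1.** Let $\kappa\ge1$ and $\eta\ge0$. We say that $G$ has *memory $\kappa$ at tolerance $\eta$* if, for every $\zeta\in\mathbb T$ and unit $u$, some $f$ satisfies $\|f\|^2\le\kappa$ and $\|uL_\zeta-\Gamma f\|_2\le\eta$.

**Lemma 2.2.**

(a) *For every integer $M\ge1$, $G$ has memory $M$ at tolerance $\sum_{i>M}\sqrt i\,\|g_i\|$.*

(b) *A nonzero rational $G$ has memory $\kappa_0$, given by (1.1), at tolerance $0$.*

*Proof.* For (a), take $f_l=-u\zeta^{-l}$ for $l\le M$ and $f_l=0$ otherwise. The omitted terms of (2.3) contain only $g_q$ with $q>M$.

For (b), choose a minimal realization with $A_0^*A_0+C_0^*C_0=I$. Put $x=-uC_0(\zeta I-A_0)^{-1}$ and $f_l=x(A_0^*)^{l-1}C_0^*$. Then $\|f\|=|x|$ and $\Gamma f=x(zI-A_0)^{-1}B_0=uL_\zeta$. Finally,
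$$|x|^2\le\|C_0(\zeta I-A_0)^{-1}\|_F^2=\operatorname{Re}\operatorname{tr}\big[(\zeta I+A_0)(\zeta I-A_0)^{-1}\big]\le\kappa_0. \qquad\square$$

Suppose that $\|g_i\|\le C\varrho^i$ with $0<\varrho<1$. Since $i\varrho^i\le(1-\varrho)^{-1}$, the tolerance in (a) is at most $2C\varrho^{M/2}(1-\varrho)^{-3/2}$. At tolerance $\eta>0$ we may therefore take
$$\kappa=1+\frac{2}{1-\varrho}\log^+\frac{2C}{(1-\varrho)^{3/2}\eta}, \tag{2.4}$$
regardless of $n$, $m$, and $p$.

## 3. The tangential and block-AAA algorithms

We first define the model attached to given support points, and then the greedy choice of the points.

### 3.1. The barycentric model and its realization

A *support list* consists of pairs $(\mu_i,v_i)$, $1\le i\le K$, with $\mu_i\in\mathbb T$ and unit directions $v_i\in\mathbb C^{1\times p}$. Let $\Lambda=\operatorname{diag}(\mu_i)$. Let $U$, $B$, and $X(z)$ be the matrices with rows $v_i$, $v_iG(\mu_i)$, and $v_iL_{\mu_i}(z)$, respectively. Then
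$$(zI-\Lambda)X(z)=UG(z)-B. \tag{3.1}$$
Given $\lambda\ge0$, the weights are
$$W=\operatorname*{arg\,min}_{W\in\mathbb C^{p\times K}}\ \|G+WX\|_2^2+\lambda\|W\|_F^2. \tag{3.2}$$
With $D(z)=I+W(zI-\Lambda)^{-1}U$, the model is
$$R(z)=D(z)^{-1}W(zI-\Lambda)^{-1}B=W(zI-A)^{-1}B,\qquad A=\Lambda-UW. \tag{3.3}$$
When every point carries all $p$ coordinate directions, (3.3) is the block barycentric form of [3, 10] used in [18]. Problem (3.2) is then the regularized problem of [18], with an integral in place of a sum. See [8] for AAA on a continuum.

When $\lambda>0$, we assume that the rows of $G$ are linearly independent functions, which can be arranged by removing redundant outputs. We call a list *admissible* in either of two cases:

- $\lambda=0$ and the rows of $X$ are linearly independent;
- $\lambda>0$ and the directions attached to each point are linearly independent.

In both cases $P=\langle X,X\rangle+\lambda I$ is positive definite, so $W$ is unique.

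### 3.2. The greedy iteration

**Algorithm 3.1.** Start with the empty list and $R_0=0$. For $j=1,2,\dots$, stop if $R_{j-1}=G$. Otherwise, enlarge the list by the chosen rule below and compute $R_j$ from (3.2) and (3.3).

- **Tangential rule** ($\lambda\ge0$). Choose $\zeta_j\in\mathbb T$ and a unit $u_j$ that maximize $|u(G-R_{j-1})(\zeta)|$. Append $(\zeta_j,u_j)$.
- **Block rule** ($\lambda>0$). Choose $\zeta_j\in\mathbb T$ that maximizes $\|(G-R_{j-1})(\zeta)\|_F$. Append $\zeta_j$ with each of the $p$ coordinate directions.

Put $e_j=\|G-R_j\|_\infty$, with $e_j=0$ after termination. The model $R_j$ has $j$ states under the tangential rule and $pj$ states under the block rule. For the block rule, let $u_j$ be a unit vector maximizing $|u(G-R_{j-1})(\zeta_j)|$. Then
$$e_{j-1}\le\beta\,|u_j(G-R_{j-1})(\zeta_j)|,\qquad \beta=\begin{cases}1&\text{(tangential)},\\ \sqrt p&\text{(block)}.\end{cases} \tag{3.4}$$
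Theorems 4.1 and 4.2 use the maximization only through (3.4), so an inexact search merely increases $\beta$.

## 4. Analysis of the algorithms

We first study one iterate, and then compare the sequence of errors with the Hankel singular values.

### 4.1. Stability and pointwise error

**Theorem 4.1.** *Assume (2.1), and independent rows of $G$ if $\lambda>0$. For every admissible list, the following statements hold.*

(a) *All eigenvalues of $A$ lie in the open unit disk, and $v_iR(\mu_i)=v_iG(\mu_i)$ for all $i$. The equivalent realization*
$$\tilde A=P^{-1/2}AP^{1/2},\qquad \tilde B=P^{-1/2}B,\qquad \tilde C=WP^{1/2}$$
*satisfies $\|[\tilde A\ \ \tilde B]\|\le1$ and $\|\tilde C\|_F\le\|G\|_2$.*

(b) *For every $\zeta\in\mathbb T$ and $u\in\mathbb C^{1\times p}$,*
$$|u(G-R)(\zeta)|\le\delta(\zeta,u):=\min_{c\in\mathbb C^{1\times K}}\big(\|uL_\zeta+cX\|_2^2+\lambda|c|^2\big)^{1/2}. \tag{4.1}$$

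*Moreover, all lists produced by Algorithm 3.1 are admissible, and $e_j\to0$.*

*Proof.* See Appendix A. $\square$

Thus a fixed regularization parameter does not limit the attainable accuracy. The large weights observed in [18] can also be removed by a change of state coordinates, although that change may be ill-conditioned.

### 4.2. Error in terms of the Hankel singular values

**Theorem 4.2.** *Under the assumptions of Theorem 4.1, let $G$ have memory $\kappa$ at tolerance $\eta$. For $d\ge1$, put $\omega=(\lambda+d\eta^2)^{1/2}$. The errors of Algorithm 3.1 satisfy*
$$\prod_{j=0}^{d-1}e_j\le\prod_{j=1}^d2\beta\max\{\sqrt\kappa\,\sigma_j,\ \omega\}. \tag{4.2}$$
*For the tangential rule with $\lambda=\eta=0$,*
$$\sigma_1\cdots\sigma_d\le e_0\cdots e_{d-1}\le\kappa^{d/2}\sigma_1\cdots\sigma_d. \tag{4.3}$$

*Proof.* See Appendix B. $\square$

By itself, a product bound compares the smallest error with a geometric mean of singular values, which can be far larger than $\sigma_d$. Under the tangential rule, however, every ratio $e_j/\sigma_{j+1}$ is at least one. Only a limited fraction of these ratios can therefore be large.

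**Corollary 4.3.** *In the setting of Theorem 4.2, use the tangential rule.*

(a) *If $\lambda=\eta=0$, then $e_j\le\kappa\sigma_{j+1}$ for at least half of the indices $j<d$. Also, for every $k\ge1$,*
$$\min_{j<2k}e_j\le\kappa\,\sigma_{k+1}.$$

(b) *If $d>k\ge0$ and $s\ge\max\{\sigma_{k+1},\omega/\sqrt\kappa\}$, then*
$$\min_{j<d}e_j\le(4\kappa)^{d/(2d-2k)}\,s.$$

(c) *Let $\lambda=0$, and let $G$ be nonrational and analytic in a neighborhood of $\{|z|\ge1\}$. There is a constant $C_G$ such that, for all $d\ge 1$,*
$$\Big(\prod_{j<d}\frac{e_j}{\sigma_{j+1}}\Big)^{1/d}\le C_G\sqrt{\log(2+d/\sigma_d)}.$$
*Moreover, $(\min_{j\le d}e_j)^{1/d}$ and $\sigma_{d+1}^{1/d}$ have the same upper limit and the same lower limit.*

*Proof.* See Appendix B. $\square$

In (c), if $\log(1/\sigma_d)=O(d)$, the iterates are within a factor $O(\sqrt d)$ of best approximations in geometric mean.

### 4.3. Sharpness of the bound

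The factor $\sqrt\kappa$ is needed both when $d$ is comparable to $\kappa$ and when $d$ is much smaller.

**Theorem 4.4.**

(a) *Let $d$ be a power of two and $0<\theta<1$. There is a stable scalar system of order $d$ for which every run of the tangential rule with $\lambda=0$ satisfies*
$$e_0\cdots e_{d-1}\ge\theta\,\kappa_0^{d/2}\sigma_1\cdots\sigma_d.$$

(b) *For every $d\ge1$, there are $c_d>0$ and stable scalar systems with $\sigma_2>0$ and arbitrarily large $\kappa_0$ such that*
$$\|G-R\|_\infty\ge c_d\sqrt{\kappa_0}\,\sigma_2$$
*for every $\lambda\ge0$ and every admissible list of at most $d$ points.*

*Proof.* See Appendix C. $\square$

## 5. Adaptations of the algorithms

We now remove two restrictions in turn: the lack of control at a specific order, and the use of the whole circle.

### 5.1. Near-optimal error at a prescribed order

Corollary 4.3 allows some orders to be bad. To treat a given order $k$, run $k$ tangential steps with $\lambda=0$, and then repeat the following exchange.

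1. Compute the current model $R$ and append its greedy pair. This gives Loewner vectors $x_1,\dots,x_{k+1}$, of which $x_{k+1}$ is new.
2. Let $\delta_i$ be the distance from $x_i$ to the span of the other $k$ vectors.
3. If $\min_i\delta_i>\delta_{k+1}/2$, return $R$. Otherwise, delete a pair with the smallest $\delta_i$.

The procedure uses neither $\kappa$ nor the Hankel singular values.

**Theorem 5.1.** *Assume (2.1), $k\ge1$, and $\sigma_{k+1}>0$. Let $G$ have memory $\kappa$ at tolerance $\sigma_{k+1}/\sqrt k$. After at most $k\log_2(2\sqrt\kappa)$ exchanges, the procedure returns a stable tangential interpolant with $k$ states and*
$$\|G-R\|_\infty\le4(k+1)\sqrt\kappa\,\sigma_{k+1}.$$

*Proof.* See Appendix D. $\square$

### 5.2. Finitely many noisy samples

Let $N$ be even and let $\Omega$ be the set of $N$th roots of unity. Suppose that the data are
$$\Phi(z)=G(z)+E(z),\qquad G(z)=\sum_{i=1}^Mg_iz^{-i},\qquad \|E(z)\|\le\eta\quad(z\in\Omega). \tag{5.1}$$
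The term $E$ is otherwise arbitrary. It can contain measurement errors and the tail of a longer impulse response.

The *sampled block algorithm* is the block rule with three changes. It uses $\Phi$ in place of $G$. It searches only the set $T\subset\Omega$ of points that are not yet support points. In (3.2), it uses the norm
$$\|F\|_T^2=\frac1N\sum_{z\in T}\|F(z)\|_F^2.$$
This is exactly the regularized block-AAA algorithm of [18] applied to the data on $\Omega$, with their parameter equal to $N\lambda$. Let $\tilde e_j$ be the maximum of $\|\Phi-R_j\|_F$ over the points remaining after step $j$.

**Theorem 5.2.** *Assume (5.1), $N\ge40dM^{3/2}$, $\lambda>0$, and $\lambda\ge100N^3\eta^2$. During the first $d$ steps, the denominator $D$ is invertible at every remaining sample, and*
$$\prod_{j=0}^{d-1}\tilde e_j\le\prod_{j=1}^d16\sqrt p\,\max\{\sqrt M\,\sigma_j,\ \sqrt\lambda\}. \tag{5.2}$$
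*If also $p=1$ and $d=2k$, then*
$$\min_{j<2k}\tilde e_j\le512\max\{M\sigma_{k+1},\ \sqrt{M\lambda}\}. \tag{5.3}$$

*Proof.* See Appendix E. $\square$

This theorem bounds the quantity that AAA monitors in practice. It does not assert stability or bound the error between samples. The next section obtains both by interpolating the samples first.

## 6. Selecting the parameters in the two-stage algorithm

Given $G$ at the $N$th roots of unity, a discrete Fourier transform yields the interpolant $G_N=\sum_{i=1}^N\tilde g_iz^{-i}$. For $G_N$, the integral in (3.2) equals an average over $N$ points, and the greedy search is an $H^\infty$ norm computation for a known rational function. No further access to $G$ is needed.

**Corollary 6.1.** *Assume (2.1). Let $\tau>0$, and suppose that $\sum_{i>N}\|g_i\|\le\tau/(4N)$. Let $\nu$ be the number of Hankel singular values of $G$ that exceed $\tau/(2N)$. Run the tangential rule with $\lambda=0$ on $G_N$ until the error is at most $\tau$. Then it stops at a stable model $R_d$ with $d\le2\nu$. For every $k$, applying HNA with target order $k$ to $R_d$ gives a stable $\hat G$ with*
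$$\|G-\hat G\|_H\le\sigma_{k+1}+3\tau.$$

*Proof.* Aliasing gives $\|G-G_N\|_\infty\le2\sum_{i>N}\|g_i\|\le\tau/(2N)$. By Weyl's inequality, $\sigma_{\nu+1}(G_N)\le\tau/N$. The function $G_N$ has memory $N$ at tolerance $0$. Corollary 4.3(a), or (4.3) with $d=1$ if $\nu=0$, gives the bound on $d$. Finally, as in [18], Weyl's inequality gives
$$\|G-\hat G\|_H\le\sigma_{k+1}+2\|G-R_d\|_\infty\le\sigma_{k+1}+3\tau. \qquad\square$$

For a fixed system with geometrically decaying impulse response, $N=O(\log(1/\tau))$ samples suffice as $\tau\to0$. By (2.2), any stable intermediate model within $3\tau/2$ of $G$ needs one state for each singular value above $3\tau/2$. The intermediate order is therefore optimal up to a factor of two and a factor $3N$ in the threshold.

The results also indicate how to choose $\lambda$. Corollary 4.3(b) gives the same bound for all $\lambda$ with $\lambda+d\eta^2\le\kappa s^2$. For noisy data, Theorem 5.2 gives a sufficient lower limit in terms of the noise level.

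## 7. Conclusion

On the whole unit circle, strictly proper AAA preserves stability, and the products of its errors are controlled by the Hankel singular values. For the unregularized tangential rule, the inequality is sharp and yields a nearly minimal intermediate order for the two-stage algorithm. Nonuniform sample sets and rounding errors remain to be analyzed.

## Appendix A. Proof of Theorem 4.1

Put $r=G+WX$ and $J=\langle r,r\rangle+\lambda WW^*$. The normal equations for (3.2) are
$$\langle r,X\rangle+\lambda W=0. \tag{A.1}$$

*Proof of (a).* Equations (3.1) and (3.3) give
$$zX=-B+(AX+Ur),\qquad \Lambda=A+UW. \tag{A.2}$$
The rows of $AX+Ur$ lie in $\mathcal H$, so they are orthogonal to constants. Take the Gram matrix of the first identity and add $\lambda$ times that of the second. The cross terms cancel by (A.1), leaving
$$P=APA^*+BB^*+UJU^*. \tag{A.3}$$

Suppose that $vA=\alpha v$ with $|\alpha|\ge1$. Then (A.3) forces $vB=0$, $vUr=0$, and $\lambda vUW=0$.

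If $\lambda=0$, then (A.2) gives $(z-\alpha)vX=0$, and admissibility gives $v=0$. If $\lambda>0$, then $v\Lambda=\alpha v$ and $vUG=vU(r-WX)=0$. Thus $v$ is supported on the indices with $\mu_i=\alpha$, and $vU=0$ because the rows of $G$ are independent. Admissibility again gives $v=0$. Hence $A$ is stable.

The $i$th row of $\mu_iI-A$ is $v_iW$. Therefore $v_iR(\mu_i)$ is the $i$th row of $B$, which proves interpolation.

Expanding $G=r-WX$ and using (A.1) gives $\langle G,G\rangle=J+WPW^*$. This identity and (A.3) prove the two norm bounds. Since (A.3) implies $\sum_{i\ge0}A^iBB^*(A^*)^i\preceq P$, we also obtain
$$\|R\|_2^2\le\operatorname{tr}(WPW^*)\le\|G\|_2^2-\|r\|_2^2. \tag{A.4}$$

*Proof of (b).* Define
$$c=-uW(\zeta I-A)^{-1},\qquad \xi=u+cU,\qquad y=uL_\zeta+cX,\qquad \varepsilon=uG(\zeta)+cB.$$
Then $\varepsilon=u(G-R)(\zeta)$. The definition of $c$ gives the first identity below, and (3.1) then gives the second:
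$$c(\Lambda-\zeta I)=\xi W,\qquad (z-\zeta)y=\xi r-\varepsilon. \tag{A.5}$$

On $L^2(\mathbb T;\mathbb C^{1\times m})\oplus\mathbb C^{1\times K}$, the map $Z(f,b)=(zf,b\Lambda)$ is unitary. Put
$$\hat y=(y,\sqrt\lambda\,c),\qquad \hat r=(\xi r,\sqrt\lambda\,\xi W),\qquad \hat\varepsilon=(\varepsilon,0).$$
Then (A.5) reads $Z\hat y=\zeta\hat y+\hat r-\hat\varepsilon$. Since $\|Z\hat y\|=\|\zeta\hat y\|$,
$$\|\hat r-\hat\varepsilon\|^2=-2\operatorname{Re}\langle\hat r-\hat\varepsilon,\zeta\hat y\rangle. \tag{A.6}$$

By (A.1), $\hat r$ is orthogonal to the subspace $\{(bX,\sqrt\lambda\,b):b\in\mathbb C^{1\times K}\}$. The distance from $\hat y$ to this subspace is $\delta=\delta(\zeta,u)$, so
$$|\langle\hat r,\hat y\rangle|\le\|\hat r\|\,\delta. \tag{A.7}$$
The vector $\hat\varepsilon$ is orthogonal to both $\hat r$ and $\hat y$, because $\varepsilon$ is constant. Hence
$$|\varepsilon|^2\le2\|\hat r\|\delta-\|\hat r\|^2\le\delta^2.$$

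*Admissibility and convergence.* We argue by induction, starting from the empty list. Put $x_j=u_jL_{\zeta_j}$. If $\lambda=0$ and $e_{j-1}>0$, then (b) shows that $x_j$ is outside the span of the earlier rows. If $\lambda>0$, all earlier directions at $\zeta_j$ annihilate $(G-R_{j-1})(\zeta_j)$ by (a), whereas $u_j$ does not. So $u_j$ is independent of them, and under the block rule $\zeta_j$ is a new point.

Restrict the minimum in (4.1) to combinations of $x_1,\dots,x_{j-1}$. Under the block rule, this means using coefficient blocks $c_iu_i$, which have norm $|c_i|$. With (3.4), we get
$$e_{j-1}^2\le\beta^2\min_c\Big(\Big\|x_j+\sum_{i<j}c_ix_i\Big\|_2^2+\lambda|c|^2\Big). \tag{A.8}$$

Suppose that $e_{j-1}\ge\epsilon>0$ along a subsequence. The $x_j$ lie in a compact set, so we may assume that along this subsequence they are within $\epsilon/(2\beta)$ of one another. At its $(q+1)$st index, take $c_i=-1/q$ on its first $q$ indices and $c_i=0$ elsewhere. Then $\epsilon^2\le\epsilon^2/4+\beta^2\lambda/q$, which fails for large $q$. $\square$

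## Appendix B. Proofs of Theorem 4.2 and Corollary 4.3

We begin with a bound on the volume spanned by Loewner vectors.

**Lemma B.1.** *Let $\mathcal X=\Gamma\mathcal F+\mathcal E$ be an operator on $\mathbb C^d$, where every column of $\mathcal F$ has squared norm at most $\kappa$. If $\omega^2\ge\lambda/2+\|\mathcal E\|^2$ and $\omega\ge0$, then*
$$\det(\lambda I+\mathcal X^*\mathcal X)^{1/2}\le\prod_{j=1}^d2\max\{\sqrt\kappa\,\sigma_j,\omega\}.$$
*If $\omega=0$, the factors $2$ can be omitted.*

*Proof.* A compact operator multiplies $d$-dimensional volumes by at most the product of its $d$ largest singular values. By Hadamard's inequality, the columns of $\mathcal F$ span volume at most $\kappa^{d/2}$. This proves the case $\omega=0$.

In general, put
$$\hat{\mathcal F}=\begin{bmatrix}\mathcal F\\ \sqrt\kappa\,I_d\end{bmatrix},\qquad \hat\Gamma=\Gamma\oplus\frac{\omega}{\sqrt\kappa}I_d.$$
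Then
$$\lambda I+\mathcal X^*\mathcal X\preceq2(\mathcal F^*\Gamma^*\Gamma\mathcal F+\omega^2I)=2\hat{\mathcal F}^*\hat\Gamma^*\hat\Gamma\hat{\mathcal F}.$$
The columns of $\hat{\mathcal F}$ have squared norm at most $2\kappa$. For $j\le d$, the $j$th singular value of $\hat\Gamma$ is $\max\{\sigma_j,\omega/\sqrt\kappa\}$. Applying the same volume bound to $\hat\Gamma\hat{\mathcal F}$ finishes the proof. $\square$

*Proof of Theorem 4.2.* For the upper bounds, we may assume that $e_0,\dots,e_{d-1}>0$. Let $\mathcal X$ have columns $x_1,\dots,x_d$. The $j$th pivot in Gaussian elimination on $\lambda I+\mathcal X^*\mathcal X$ equals $\lambda$ plus the minimum in (A.8). Consequently,
$$e_0\cdots e_{d-1}\le\beta^d\det(\lambda I+\mathcal X^*\mathcal X)^{1/2}. \tag{B.1}$$
Definition 2.1 gives a decomposition as in Lemma B.1 with $\|\mathcal E\|^2\le d\eta^2$. This proves both upper bounds. The lower bound in (4.3) follows from stability and (2.2). $\square$

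*Proof of Corollary 4.3.* For (b), let $k'\le k$ be the number of singular values greater than $s$. In (4.2), cancel the first $k'$ factors using $e_j\ge\sigma_{j+1}>0$. This leaves
$$\prod_{j=k'}^{d-1}e_j\le(4\kappa)^{d/2}s^{d-k'}.$$
Taking the $(d-k')$th root proves (b).

The same argument with (4.3), $d=2k$, and $s=\sigma_{k+1}$ proves the second claim in (a). For the first claim, (4.3) shows that $e_j=0$ once $j\ge\operatorname{rank}\Gamma$, so we may assume that $\sigma_d>0$. The ratios $e_j/\sigma_{j+1}$ are at least one and have product at most $\kappa^{d/2}$. Hence at most half of them exceed $\kappa$.

For the first claim in (c), use (4.2) and (2.4) with $\eta=\sigma_d/\sqrt d$.

For the second, put $\bar e_d=\min_{j\le d}e_j$, so that $\bar e_d\ge\sigma_{d+1}$. Analyticity gives $\limsup\sigma_{k+1}^{1/k}<1$. Fix $0<q<1$ and $\theta>0$. Whenever $\sigma_{k+1}\le q^k$, apply (b) with
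$$s=q^k,\qquad d=\lceil(1+\theta)k\rceil,\qquad \eta=s/\sqrt d.$$
By (2.4), $\kappa=O(k)$, so $\bar e_d\le k^{O(1)}q^k$ for large $k$. If this applies to infinitely many $k$, then $\liminf\bar e_d^{1/d}\le q^{1/(1+\theta)}$. If it applies to all large $k$, monotonicity of $\bar e_d$ gives the same bound for the upper limit. Now let $\theta\to0$, and let $q$ decrease to the corresponding limit of $\sigma_{k+1}^{1/k}$. $\square$

## Appendix C. Proof of Theorem 4.4

*Proof of (a).* Fix distinct $\alpha_1,\dots,\alpha_d\in(0,1)$, and let
$$G(z)=\sum_{i=1}^d\frac1{z-t\alpha_i},\qquad t\downarrow0.$$
Then $\kappa_0\to d$. Put $b_l=\sum_i\alpha_i^l$, $\Delta_0=1$, and $\Delta_j=\det(b_{i+l})_{i,l=0}^{j-1}$. These determinants are positive for $j\le d$. The nonzero Hankel singular values are the eigenvalues of the matrix $\big(1/(1-t^2\alpha_i\alpha_l)\big)_{i,l}$, so Cauchy's determinant formula gives
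$$\sigma_1\cdots\sigma_d=t^{d(d-1)}\Delta_d\,(1+O(t)). \tag{C.1}$$

For $|w|\le1$, define
$$\phi(w)=\sum_{i,l\ge0}t^{i+l}b_{i+l}\,w^lz^{-i-1}\in\mathcal H.$$
Then $\phi(0)=G$ and $\phi(1/\zeta)=-\zeta L_\zeta$.

Let $j<d$, let $w_1,\dots,w_{j+1}$ be distinct points of the closed disk, and put $V_j=\operatorname{span}\{\phi(w_i):i\le j\}$. In the divided difference $\phi[w_1,\dots,w_{j+1}]$, the coefficient of $z^{-i-1}$ is $t^{i+j}(b_{i+j}+O(t))$, uniformly in $i$ and the nodes. Since $\Delta_j\ne0$, we can eliminate the coefficients with $i<j$ using the divided differences of lower order. Newton's interpolation formula then gives
$$\phi(w_{j+1})\equiv t^{2j}\frac{\Delta_{j+1}}{\Delta_j}\prod_{i\le j}(w_{j+1}-w_i)\,\big(z^{-j-1}+O(t)\big)\pmod{V_j}. \tag{C.2}$$
Here the remainder $\sum h_iz^{-i}$ satisfies $\sum i|h_i|=O(t)$, uniformly in the nodes.

Applying (C.2) at lower indices shows that $V_j$ has a basis $z^{-i}+O(t)$, $1\le i\le j$. Hence the right side of (C.2) also describes the component of $\phi(w_{j+1})$ orthogonal to $V_j$.

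Now take $w_i=1/\zeta_i$ for $i\le j$. The choice $w_{j+1}=0$ shows that the residual $r$ is a multiple of $z^{-j-1}+O(t)$. In (A.5), with $u=1$, write $\xi r=\gamma(z^{-j-1}+O(t))$. Setting $z=\zeta$ gives $|\varepsilon|=|\gamma|(1+O(t))$.

The function $y$ is the difference quotient of $\xi r$, so its distance from $V_j$ is also $|\gamma|(1+O(t))$. That distance is $\delta(\zeta,1)$, which we can read from (C.2) with $w_{j+1}=1/\zeta$. Thus, uniformly on $\mathbb T$,
$$|(G-R_j)(\zeta)|=(1+O(t))\,t^{2j}\frac{\Delta_{j+1}}{\Delta_j}\prod_{i\le j}|\zeta-\zeta_i|. \tag{C.3}$$
Together with (C.1), this gives
$$\frac{e_0\cdots e_{d-1}}{\sigma_1\cdots\sigma_d}=(1+O(t))\prod_{i<l\le d}|\zeta_i-\zeta_l|.$$

By (C.3), every limit of $(\zeta_1,\dots,\zeta_d)$ as $t\to0$ is a Leja sequence on $\mathbb T$: each point maximizes the product of distances to its predecessors. When $d$ is a power of two, the first $d$ points of any such sequence are a rotation of the $d$th roots of unity [5]. Their product of distances is $d^{d/2}$. Since $\kappa_0\to d$, the claim holds for all runs once $t$ is small enough.

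*Proof of (b).* For a large integer $n$, put $M=dn+2$ and $h=2^{d+2}/\sqrt n\le1/5$. Let
$$G(z)=z^{-1}+hz^{-M}.$$
Then $\kappa_0=M$ and $0<\sigma_2\le h$. Given at most $d$ support points $\mu_i$, define on $\mathbb T$
$$\pi(w)=\prod_i\Big(1-\frac1n\sum_{l=1}^n(\mu_iw)^l\Big),\qquad \pi^\#(w)=w^{M-1}\overline{\pi(w)}.$$
Both functions vanish at every $1/\mu_i$. Each factor of $\pi$ is bounded by $2$ and differs from $1$ by $n^{-1/2}$ in $L^2$. Telescoping gives $\|\pi-1\|_2\le2^d/\sqrt n=h/4$.

Write
$$\frac{\pi-1}{h}+\pi^\#-w^{M-1}=\sum_{l=1}^{M-2}q_lw^l,\qquad Q(z)=z^{-1}+\sum_{l=1}^{M-2}\bar q_l\,z^{l-M}.$$
By (2.3), $\langle L_\zeta,Q\rangle=-w\,(\pi+h\pi^\#)(w)$ at $w=1/\zeta$. So $Q$ is orthogonal to the span of the rows of $X$. If $\Pi$ is the orthogonal projection onto this span, then (A.4) gives
$$\|R\|_2\le\|\Pi G\|_2\le\|G-Q\|_2\le h+(1+h)/4\le1/2.$$
Since $\|G\|_2\ge1$, we obtain
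$$\|G-R\|_\infty\ge1/2\ge2^{-d-3}\sqrt n\,\sigma_2.$$
Finally, $n\ge\kappa_0/(2d)$. $\square$

## Appendix D. Proof of Theorem 5.1

By Theorem 4.1 and (2.2), every round has $\delta_{k+1}\ge\|G-R\|_\infty\ge\sigma_{k+1}>0$. All lists therefore remain admissible, and all models are stable.

Consider the volume spanned by the current $k$ Loewner vectors. By (B.1) and (2.2), it is initially at least $\sigma_1\cdots\sigma_k$. By Lemma B.1 with $\omega=\sigma_{k+1}$, it never exceeds $(2\sqrt\kappa)^k\sigma_1\cdots\sigma_k$. An exchange multiplies it by $\delta_{k+1}/\min_i\delta_i\ge2$. This bounds the number of exchanges.

In the last round, choose $f_i$ for each $x_i$ as in Definition 2.1. There are scalars $c_1,\dots,c_{k+1}$ with $\max_i|c_i|=1$ such that $\sum c_if_i$ is orthogonal to $k$ leading right singular vectors of $\Gamma$. Hence
$$\min_i\delta_i\le\Big\|\sum_ic_ix_i\Big\|_2\le(k+1)\Big(\sqrt\kappa\,\sigma_{k+1}+\frac{\sigma_{k+1}}{\sqrt k}\Big)\le2(k+1)\sqrt\kappa\,\sigma_{k+1}.$$
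The stopping rule gives $\|G-R\|_\infty\le\delta_{k+1}<2\min_i\delta_i$. $\square$

## Appendix E. Proof of Theorem 5.2

For $a\in\Omega$, let $L^\Phi_a=L_a+L_a^E$ on $\Omega$. Here $L_a$ is given by (2.3), and $L_a^E$ is the difference quotient of $E$, with the convention $L^E_a(a)=0$. The algorithm forms $X$ from $L_a^\Phi$ and never uses the value at $a$.

Consider the matrix with entries $1/(z-a)$ for distinct $z,a\in\Omega$ and zero diagonal. Up to a unitary diagonal factor, it is a circulant with eigenvalues $i-(N-1)/2$, $0\le i<N$. Its norm is therefore at most $N/2$. Applying this to the two terms of the difference quotient gives
$$\Big\|\sum_ac_aL_a^E\Big\|_\Omega\le\eta\sqrt N\Big(\sum_a|c_a|^2\Big)^{1/2}. \tag{E.1}$$

**Lemma E.1.** *Under the assumptions of Theorem 5.2, suppose that there are at most $d$ support points, and let $\zeta\in T$. Then $D(\zeta)$ is invertible, and every $u$ satisfies $|u(\Phi-R)(\zeta)|\le8\hat\delta$, where*
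$$\hat\delta^2=\lambda|u|^2+\min_b\big(\|uL^\Phi_\zeta+bX\|_T^2+\lambda|b|^2\big).$$

*Proof.* Start from an arbitrary $\xi\in\mathbb C^{1\times p}$, and set
$$u=\xi D(\zeta),\qquad c=\xi W(\Lambda-\zeta I)^{-1},\qquad y=uL_\zeta^\Phi+cX,\qquad \varepsilon=u\Phi(\zeta)+cB.$$
Then $\xi=u+cU$. With $r=\Phi+WX$, equations (A.5)–(A.7) hold on $T$. Constants are no longer orthogonal to $y$, so we must estimate its mean.

Put $h=\|\hat r-\hat\varepsilon\|$, $t=h+\hat\delta$, and $y_0=N^{-1}\sum_{z\in T}y(z)$. Then
$$h^2=\|(z-\zeta)y\|_T^2+\lambda|\xi W|^2,$$
and (A.6) and (A.7) give
$$h^2\le2(h+|\varepsilon|)\hat\delta+2|\varepsilon|\,|y_0|. \tag{E.2}$$

Keeping $u$ and $c$ fixed, split $y=y^G+y^E$ and $\varepsilon=\varepsilon^G+\varepsilon^E$ according to $\Phi=G+E$. Distinct samples are at least $4/N$ apart, so $|c|\le N|\xi W|/4$. By (E.1), the Cauchy–Schwarz inequality, and $\eta\sqrt N\le\sqrt\lambda/(10N)$,
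$$\max\{\|y^E\|_\Omega,\ |\varepsilon^E|\}\le\eta\sqrt N\,(|u|+|c|)\le t/40. \tag{E.3}$$

The function $y^G$ contains only the powers $z^{-1},\dots,z^{-M}$. Thus $v=(z-\zeta)y^G$ contains only $z^0,\dots,z^{-M}$, and its constant coefficient is $-\varepsilon^G$. We have $\|v\|_\Omega=\|v\|_2$ and $\|v\|_\infty^2\le(M+1)\|v\|_2^2$. Deleting at most $d$ samples therefore leaves
$$\|v\|_T^2\ge\big(1-d(M+1)/N\big)\|v\|_2^2\ge0.95\,\|v\|_2^2.$$
By (E.3), $\|v\|_T\le h+2t/40\le1.05\,t$. Consequently,
$$\|v\|_2\le1.1\,t,\qquad |\varepsilon|\le1.125\,t.$$

The coefficients of $y^G$ are partial sums of those of $v$, with unimodular factors. Hence $\|y^G\|_\infty\le M^{3/2}\|v\|_2$. Since $y^G$ sums to zero over $\Omega$,
$$|y_0|\le\frac{dM^{3/2}}N\|v\|_2+\frac t{40}\le0.0525\,t.$$

Insert these bounds in (E.2) and use $h^2\ge t^2-2t\hat\delta$. This gives $0.88\,t\le6.25\,\hat\delta$, and so $|\varepsilon|\le8\hat\delta$.

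If $u=0$, then $\hat\delta=0$ and $t=0$. This forces $\xi W=0$, $c=0$, and $\xi=0$. Thus $D(\zeta)$ is invertible, every $u$ arises from some $\xi$, and $\varepsilon=u(\Phi-R)(\zeta)$. $\square$

*Proof of Theorem 5.2.* Let $u_j$ be a unit vector maximizing $|u(\Phi-R_{j-1})(\zeta_j)|$, and let $\mathcal X$ have columns $u_jL^\Phi_{\zeta_j}$, with the norm $\|\cdot\|_\Omega$. Since $\|\cdot\|_T\le\|\cdot\|_\Omega$, Lemma E.1 and the argument for (B.1) give
$$\tilde e_0\cdots\tilde e_{d-1}\le(8\sqrt p)^d\det(\lambda I+\mathcal X^*\mathcal X)^{1/2}.$$
Restriction to $\Omega$ is isometric on the range of $\Gamma$. By Lemma 2.2(a) and (E.1), Lemma B.1 applies with $\kappa=M$, $\|\mathcal E\|^2\le N\eta^2$, and $\omega=\sqrt\lambda$. This proves (5.2).

For (5.3), we need a sampled version of (2.2). Put $n=N/2$, and form block Loewner matrices between the sets $\{z^n=1\}$ and $\{\zeta^n=-1\}$. On these sets,
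$$\frac1{z-\zeta}=\frac12\sum_{i=0}^{n-1}z^i\zeta^{n-1-i},$$
so the Cauchy matrix has norm $n/2$. The Loewner matrix of any function $F$ therefore has norm at most $n\max_\Omega\|F\|$.

By (2.3) and $M\le n$, the Loewner matrix of $G$ has singular values $n\sigma_i$. That of a rational function of order at most $j$ with no poles in $\Omega$ has rank at most $j$. If $p=1$ and all weights are nonzero, $R_j$ is such a function and equals $\Phi$ at the support points. Weyl's inequality then gives
$$\sigma_{j+1}\le\tilde e_j+\eta.$$
If some weights vanish, perturb them and pass to the limit. This is valid because $D$ does not vanish on $T$.

Put $s=\max\{\sigma_{k+1},\sqrt{\lambda/M}\}$, so that $s\ge2\eta$. Let $k'\le k$ be the number of singular values above $s$. For $j<k'$, we have $\tilde e_j\ge\sigma_{j+1}/2$. Cancelling these factors in (5.2) gives
$$\prod_{j=k'}^{2k-1}\tilde e_j\le(512M)^k\,s^{2k-k'}.$$
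Since $2k-k'\ge k$, the smallest factor on the left is at most $512Ms$. $\square$

## References

[1] M. S. Ackermann, L. Balicki, S. Gugercin, and S. W. R. Werner, *A refined nonlinear least-squares method for the rational approximation problem*, arXiv:2601.19813.

[2] V. M. Adamyan, D. Z. Arov, and M. G. Krein, *Analytic properties of Schmidt pairs for a Hankel operator and the generalized Schur–Takagi problem*, Mat. Sb., 86 (1971).

[3] Q. Aumann and I. V. Gosea, *Practical challenges in data-driven interpolation: dealing with noise, enforcing stability, and computing realizations*, arXiv:2301.04906.

[4] F. Bělík, Y. Chen, and A. Narayan, *Greedy rational approximation for frequency-domain model reduction of parametric LTI systems*, arXiv:2512.23814.

[5] L. Białas-Cież and J.-P. Calvi, *Pseudo Leja sequences*, Ann. Mat. Pura Appl., 191 (2012).

[6] S. A. Denisov and M. L. Yattselev, *On AAA approximants on an interval to Nevanlinna–Pick functions and Pólya frequency series*, arXiv:2608.24611.

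[7] R. DeVore, G. Petrova, and P. Wojtaszczyk, *Greedy algorithms for reduced bases in Banach spaces*, Constr. Approx., 37 (2013).

[8] T. A. Driscoll, Y. Nakatsukasa, and L. N. Trefethen, *AAA rational approximation on a continuum*, SIAM J. Sci. Comput., 46 (2024).

[9] K. Glover, *All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds*, Internat. J. Control, 39 (1984).

[10] I. V. Gosea and S. Güttel, *Algorithms for the rational approximation of matrix-valued functions*, SIAM J. Sci. Comput., 43 (2021).

[11] M. Gu and S. C. Eisenstat, *Efficient algorithms for computing a strong rank-revealing QR factorization*, SIAM J. Sci. Comput., 17 (1996).

[12] S. Gugercin, *An iterative SVD-Krylov based method for model reduction of large-scale dynamical systems*, Linear Algebra Appl., 428 (2008).

[13] J. Jonas and B. Bamieh, *An iterative tangential interpolation algorithm for model reduction of MIMO systems*, arXiv:2506.03410.

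[14] C. T. Mullis and R. A. Roberts, *The use of second-order information in the approximation of discrete-time linear systems*, IEEE Trans. Acoust. Speech Signal Process., 24 (1976).

[15] Y. Nakatsukasa, O. Sète, and L. N. Trefethen, *The AAA algorithm for rational approximation*, SIAM J. Sci. Comput., 40 (2018).

[16] N. Srinivas, A. Krause, S. Kakade, and M. Seeger, *Gaussian process optimization in the bandit setting: no regret and experimental design*, Proc. ICML, 2010.

[17] T. Wenzel, G. Santin, and B. Haasdonk, *Analysis of target data-dependent greedy kernel algorithms: convergence rates for $f$-, $f\cdot P$- and $f/P$-greedy*, Constr. Approx., 57 (2023).

[18] A. Yu and A. Townsend, *Leveraging the Hankel norm approximation and block-AAA algorithms in reduced order modeling*, arXiv:2304.03813.
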